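# Root-$n$ parameter estimation in ordinary differential equations over long time horizons via discrete optimal control

Claude

*Autonomous unpublished manuscript*

**Summary.** Clairon (2018) studied the tracking estimator when $n$ observations fill a fixed interval $[0,T]$. We let $T$ grow with $n$, in nonlinear and partially observed models which may be unstable or chaotic. The estimator is consistent if $T=o(n)$. It is asymptotically normal at the rate $\sqrt n$ if $T=o(\sqrt n)$, and this range is sharp. For analytic models, a jackknife combination of tracking estimators has the same Gaussian approximation whenever $T=o(n/\log n)$, which is optimal up to the logarithm. On a compact state space the nonconvex tracking cost can be minimized globally in $O(n\log n)$ operations, with no starting value.

## 1. Introduction

Consider the Ordinary Differential Equation (ODE)
$$\dot x(t)=f(t,x(t),\theta),\qquad x(t)\in\mathbb R^d,\quad \theta\in\Theta\subset\mathbb R^p. \tag{1}$$
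A solution $X^*$, with unknown parameter $\theta^*$ and unknown initial condition, is measured through
$$Y_i=CX^*(t_i)+\epsilon_i,\qquad t_i=i\Delta,\quad \Delta=T/n,\quad 0\le i\le n. \tag{2}$$
The matrix $C$ need not be injective. The errors are i.i.d. and centered, with an unknown law and covariance $\Sigma$.

The tracking method adds a control $Bu(t)$ to (1) and balances its energy against the fit to the data (Brunel and Clairon, 2015; Clairon and Brunel, 2018). Clairon (2018) introduced a discrete version. His main theorem is its asymptotic normality at the rate $\sqrt n$, for Gaussian errors and fixed $T$. For the variant profiled on the initial condition, his analysis covers linear equations only, because the effect of the algorithm's starting point could not be controlled. Clairon et al. (2021) extended the method to many independent subjects, each with a bounded number of observations.

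A fixed horizon is also assumed in the theory of generalized profiling (Qi and Zhao, 2010), of two-step estimators (Gugushvili and Klaassen, 2012) and of variational assimilation for chaotic systems (Paulin et al., 2019). Gronwall's lemma produces constants of order $e^{cT}$, which is of little use for a record containing many oscillations. On long records, McGoff et al. (2015) proved consistency of maximum likelihood for certain ergodic systems. Ahmad et al. (2026) obtained deterministic stability estimates for a nudged cost in the Lorenz model.

We allow any $T=T_n\ge1$ and assume no stability, ergodicity or hyperbolicity. Our results are the following.

1. The tracking estimator is consistent if $T=o(n)$, and asymptotically normal at the rate $\sqrt n$ if $T=o(\sqrt n)$. This includes the profiled estimator in nonlinear models and needs only a finite noise variance.
2. The threshold $\sqrt n$ is sharp, even when there is no discretization error.
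3. A jackknife extends the range to $T=n^{a}$ for every $a<1$ under finite smoothness, and to $T=o(n/\log n)$ for analytic models. No estimator can cover $T=cn$ in all models.
4. A Riccati iteration, initialized by dynamic programming, converges geometrically to the global minimizer.

Several tools are borrowed. The use of exponential weights to get horizon-free bounds for optimality systems follows Grüne et al. (2020, 2021); see Schiller et al. (2025) for turnpike results in state estimation. The iteration is the Gauss–Newton smoother of Bell (1994), and trajectory estimation by dynamic programming goes back to Larson and Peschon (1966). The bias at $T\asymp\sqrt n$ is of the incidental parameter type, for which the jackknife is standard in panel data (Hahn and Newey, 2004; Dhaene and Jochmans, 2015). We use the higher-order jackknife of Schucany et al. (1971), as Koltchinskii (2022) does for smooth functionals. Our main task is to control the *global* minimizer, and the influence of each observation on it, uniformly in $T$.

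Section 2 defines the estimators, Section 3 states the results and Section 4 checks the conditions on two models. Proofs are in the supplementary materials.

## 2. Model and methodology

### 2.1. Estimator definition

For sequences indexed by $0,\dots,n$ or $0,\dots,n-1$, write
$$\langle v,v'\rangle=\frac1n\sum_i v_i^\top v_i',\qquad \|v\|^2=\langle v,v\rangle,\qquad \|v\|_\infty=\max_i|v_i|,\qquad Dv_i=\frac{v_{i+1}-v_i}{\Delta}.$$
Fix a matrix $B$, a positive definite matrix $U$ and sets $\chi\subset\Lambda\subset\mathbb R^d$. A triple $(\theta,x,u)$ is *admissible* if $(\theta,x)\in\Theta\times\chi\times\Lambda^n$ and
$$Dx_i=f_i(x_i,\theta)+Bu_i,\qquad 0\le i<n. \tag{3}$$
Here $f_i$ is the increment of a numerical scheme. Clairon (2018) takes Euler's, $f_i=f(t_i,\cdot,\cdot)$. With $X_i^*=X^*(t_i)$, the defect of the scheme is
$$r_i=DX_i^*-f_i(X_i^*,\theta^*),\qquad \rho=\|r\|_\infty .$$

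For weights $w_i\ge0$, consider the cost
$$\mathcal C_w(\theta,x,u)=\frac1n\sum_{i=0}^n w_i|Cx_i-Y_i|^2+\langle u,Uu\rangle .$$
The *tracking estimator* $(\hat\theta,\hat x,\hat u)$ is a measurable minimizer of this cost over admissible triples, for $w\equiv1$. A prescribed compact set $\chi$ gives Clairon's $\hat\theta^{T}$. The choice $\chi=\Lambda$ leaves the initial condition free in the state space and gives the profiled estimator $\hat\theta^{T,CI}$.

### 2.2. Jackknife estimator

Let $k\ge1$ and split the indices into residue classes modulo $2k$. For a nonempty set $S$ of classes, put
$$w_i^S=\frac{2k}{|S|}\,\mathbf 1\{i \bmod 2k\in S\},$$
and let $\hat\theta_S$ be the estimator obtained from $\mathcal C_{w^S}$. Let $\bar\theta_s$ be the average of $\hat\theta_S$ over $|S|=s$. We define
$$\tilde\theta=\frac1{k!}\sum_{\nu=0}^k(-1)^{k-\nu}\binom k\nu(k+\nu)^k\,\bar\theta_{k+\nu}. \tag{4}$$
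This involves at most $4^k$ fits, each using at least half of the classes.

### 2.3. Numerical procedure

Suppose $\chi=\Lambda$ is compact and fix a small $\tau>0$. Cut $[0,T]$ at observation times into intervals of length between $\tau$ and $3\tau$. Take $\tau^2$-nets of $\Theta$ and $\Lambda$.

1. *Initialization.* Consider the pairs $(\theta,x)$ with $\theta$ in the first net and $x$ piecewise linear, with values at the cuts in the second net. Let $(\theta^0,x^0)$ minimize
$$\max_I\Big\{\max_{i\in I}|Dx_i-f_i(x_i,\theta)|+\Big|\frac1{|I|}\sum_{i\in I}(Cx_i-Y_i)\Big|\Big\}, \tag{5}$$
where $I$ runs over the index sets of the half-open intervals.
2. *Iteration.* Replace $f_i$ in (3) by its first-order Taylor polynomial at $(x_i^l,\theta^l)$. Minimize $\mathcal C_w$ under this affine constraint alone to obtain $(\theta^{l+1},x^{l+1})$.

For a given $\theta$, each term of (5) depends on the values at two consecutive cuts. Dynamic programming therefore performs the first step in $O(n\tau^{-2p-4d})$ operations. After appending $\theta$ to the state, each iteration is a linear-quadratic problem, solved by a Riccati recursion in $O(n)$ operations. An evaluation of $f_i$ or of its Jacobian counts as one operation.

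## 3. Theoretical analysis

### 3.1. Required conditions

The constant $\kappa$ below does not depend on $n$ or $T$. We write $\partial$ for the Jacobian in $(x,\theta)$.

**Condition 1.** $\Theta$ is compact and convex, and $\chi,\Lambda$ are closed and convex. The balls of radius $1/\kappa$ around $\theta^*$, $X^*(0)$ and $X^*(t)$ lie in $\Theta$, $\chi$ and $\Lambda$ respectively.

**Condition 2.** The maps $f,\partial f,f_i,\partial f_i$ are globally $\kappa$-Lipschitz in all their arguments. Moreover $|\dot X^*|\le\kappa$, $|\partial f_i-\partial f(t_i,\cdot,\cdot)|\le\kappa\Delta$ and $\rho\le\kappa\Delta$.

**Condition 3.** For all $\theta\in\Theta$ and all $\Lambda$-valued $x\in H^1([0,T])$ with $x(0)\in\chi$,
$$T|\theta-\theta^*|^2+\int_0^T|x-X^*|^2\le\kappa\int_0^T\Big(|C(x-X^*)|^2+|\dot x-f(t,x,\theta)|^2\Big).$$

**Condition 4.** For every $v\in L^2([0,T])$ there are $e$ and $u$ such that
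$$\dot e=\partial_xf(t,X^*,\theta^*)e+Bu+v,\qquad \|e\|_{L^2}+\|u\|_{L^2}\le\kappa\|v\|_{L^2}.$$

**Condition 5** (used only when $T$ is not $o(\sqrt n)$). $\mathbb E\exp(|\epsilon_0|/\kappa)\le2$.

When $\Lambda$ is compact, a smooth autonomous field meets Condition 2 after truncation outside a neighborhood of $\Lambda\times\Theta$. One may then use Euler's scheme, a Runge–Kutta scheme with any number of substeps, or the exact flow, for which $\rho=0$.

Condition 4 holds for every $B$ if $T$ is bounded (take $u=0$ and $e(0)=0$). It holds for every $T$ if $B$ has rank $d$ (take $e=0$). The user can thus always enforce it.

To check Condition 3, call a solution $X$ with parameter $\theta^*$ *regular* on an interval if it has two properties there.

- No other pair $(\theta,x)$ solving (1), with $\theta\in\Theta$, $x(0)\in\chi$ and values in $\Lambda$, has $Cx=CX$.
- The system $\dot e=\partial_xf(t,X,\theta^*)e+\partial_\theta f(t,X,\theta^*)h$, $Ce=0$ forces $(h,e)=0$.

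**Proposition 1.** *Under Conditions 1 and 2, Condition 3 holds, for a possibly larger $\kappa$, in each of the following cases.*

*(a) $T$ is fixed, $\chi$ is compact and $X^*$ is regular on $[0,T]$.*

*(b) $f$ is autonomous, $\chi=\Lambda$ is compact, and for some fixed $T_0\le T$ all solutions with parameter $\theta^*$ started in the closure of the true orbit are regular on $[0,T_0]$.*

*(c) $C$ is injective and, for a fixed $c>0$ and all $\theta\in\Theta$,*
$$\int_0^T|f(t,X^*,\theta)-f(t,X^*,\theta^*)|^2dt\ge cT|\theta-\theta^*|^2 .$$

**Remark 2.** Case (a) is the setting of Clairon (2018), with convex sets and explicit Lipschitz regularity. His Condition 5 gives the first property of regularity. His Condition 8 gives the second, because along a direction with $Ce=0$ the limiting cost grows at most at fourth order.

From now on $K$ denotes a positive constant, independent of $n$, $T$ and of the data, whose value may change from line to line.

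### 3.2. Consistency

**Theorem 3.** *Under Conditions 1 to 4, if $T/n$ is small enough, the tracking estimator exists and*
$$\mathbb E|\hat\theta-\theta^*|^2+\mathbb E\|\hat x-X^*\|^2\le KT/n .$$

### 3.3. Asymptotic normality

Let $A_i=\partial_xf_i(X_i^*,\theta^*)$ and $F_i=\partial_\theta f_i(X_i^*,\theta^*)$. Given a sequence $y$, minimize $\|Ce-y\|^2+\langle u,Uu\rangle$ over $(h,e,u)$ subject to $De=Ae+Fh+Bu$. For small $\Delta$ the solution is unique and linear in $y$. Define the matrices $\psi_i$ and $V_n$ by
$$h=\frac1n\sum_i\psi_iy_i,\qquad V_n=\frac1n\sum_i\psi_i\Sigma\psi_i^\top .$$
We write $\Xi_n\approx N(0,V_n)$ if the bounded Lipschitz distance between the two laws tends to zero.

**Theorem 4.** *Assume Conditions 1 to 4. Suppose that $T=o(\sqrt n)$, or that Condition 5 holds and $T=o(n/\log n)$. Then $\max_i|\psi_i|\le K$ and*
$$\hat\theta-\theta^*=\frac1n\sum_{i=0}^n\psi_i\epsilon_i+O_p(T/n). \tag{6}$$
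*In particular, $\sqrt n(\hat\theta-\theta^*)\approx N(0,V_n)$ if $T=o(\sqrt n)$. If $T$ is bounded, $\sqrt n(\hat\theta-\theta^*,\hat x_0-X_0^*)$ has a joint centered Gaussian approximation with bounded covariance.*

The matrices $V_n$ are bounded. They are also bounded below if $\Sigma$ is nonsingular and Condition 4 holds with $u=0$, as it does for bounded $T$. Otherwise some combinations of the parameters may converge faster than $n^{-1/2}$.

The remainder in (6) cannot be improved.

**Proposition 5.** *Take $\dot x=1-\theta x$, $\theta^*=1$, $X^*\equiv1$, $B=C=U=1$, $\Theta=\chi=\Lambda=[0,2]$, Euler's scheme and standard Gaussian errors. Conditions 1 to 5 hold after truncation, and $\rho=0$. If $c\sqrt n\le T=o(n/\log n)$ for some $c>0$, there is $c'>0$ such that*
$$\mathbb P\Big(\hat\theta-\theta^*\le-\frac1n\sum_i\epsilon_i-c'\frac Tn\Big)\to1 .$$

Thus no centered Gaussian approximation holds when $T\asymp\sqrt n$, and the rate $\sqrt n$ is lost beyond this point.

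### 3.4. Asymptotic normality of the jackknife estimator

Put $\eta=(T\log n/n)^{1/2}$.

**Theorem 6.** *Assume Conditions 1 to 5, and $\rho=O(n^{-\gamma})$ for some $\gamma>1/2$. Suppose one of the following.*

*(a) $k$ is fixed, the $f_i$ are $C^{k+2}$ with uniformly bounded derivatives, and $T=o(n^{k/(k+1)}/\log n)$.*

*(b) Each $f_i$ extends holomorphically, with Jacobian bounded by $\kappa$, to the complex ball of radius $1/\kappa$ around $(X_i^*,\theta^*)$. Moreover $T=o(n/\log n)$ and $k=\lceil\log n/\log(1/\eta)\rceil$.*

*Then*
$$\tilde\theta-\theta^*=\frac1n\sum_{i=0}^n\psi_i\epsilon_i+o_p(n^{-1/2}),\qquad \sqrt n(\tilde\theta-\theta^*)\approx N(0,V_n).$$

The correction leaves the first-order variance unchanged and uses no knowledge of the noise law. In case (b) it needs $n^{o(1)}$ fits.

**Remark 7.** For no $c>0$ can a general result cover $T=cn$. Let $\omega=\pi/c$ and observe the scalar equation $\dot x=-x+\theta(\sin\omega t+\omega\cos\omega t)$, started at $0$. With $B=C=1$, this analytic model satisfies Conditions 1 to 4 after truncation, by Proposition 1(c). Its solution $\theta\sin\omega t$ vanishes at every $t_i$, so the law of the data does not depend on $\theta$.

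### 3.5. Convergence of the numerical procedure

**Theorem 8.** *Let $\chi=\Lambda$ be compact. Under the assumptions of Theorem 4, for every sufficiently small fixed $\tau$, with probability tending to one,*
$$|\theta^l-\hat\theta|+\|x^l-\hat x\|_\infty\le2^{-l}\qquad\text{for all }l\ge0 .$$
*Under the assumptions of Theorem 6, the same holds simultaneously for all the fits in (4).*

Hence $\lceil\log_2n\rceil$ iterations preserve the conclusions of Theorems 4 and 6. The total cost is $O(n\log n)$ for $\hat\theta$ and $n^{1+o(1)}$ for $\tilde\theta$.

## 4. Examples

In both examples $B=I_d$, and $\chi=\Lambda$ is a large ball outside of which the field is truncated. Only Condition 3 needs to be checked.

### 4.1. FitzHugh–Nagumo

Let $\dot V=c(V-V^3/3+R)$ and $\dot R=-(V-a+bR)/c$, with $c>0$ on $\Theta$ and only $V$ observed. Suppose the true orbit converges to a nonconstant periodic orbit. Eliminating $R$ gives
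$$\ddot V+V=a+b(V-V^3/3)+(c-b/c)\dot V-cV^2\dot V .$$
The functions $1$, $V-V^3/3$, $\dot V$, $V^2\dot V$ are linearly independent on every time interval, along any solution in the orbit closure. Indeed, a relation $P(V)+Q(V)\dot V=0$ extends by analyticity to all later times, and so to the cycle. There almost every value of $V$ is crossed with both signs of $\dot V$, which gives $P=Q=0$.

The output therefore determines $(a,b,c)$, and then $R$. Linearizing the same identity gives the second property of regularity. Proposition 1(b) applies.

### 4.2. Lorenz

Let $f=(\theta_1(x_2-x_1),\ \theta_2x_1-x_2-x_1x_3,\ x_1x_2-\theta_3x_3)$, with positive parameters and $C=I_3$. For $h=\theta-\theta^*$, the integrand in Proposition 1(c) is
$$h_1^2(x_2-x_1)^2+h_2^2x_1^2+h_3^2x_3^2 .$$
Take a compactly supported ergodic invariant measure which is not an equilibrium. If $x_1=x_2$ on its support, both are constant along orbits and $x_3$ converges, which is excluded. If $x_1=0$ on the support, then $x_2=0$ too. If $x_3=0$, then $x_1x_2=0$, so $x_1^2$ decays exponentially and must vanish on the support.

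All three squares thus have positive means. By the ergodic theorem, Proposition 1(c) applies for large $T$ to almost every orbit. This includes the chaotic regime.

## 5. Conclusion

The limit theory of the tracking estimator holds up to the sharp horizon $\sqrt n$, and a jackknife carries it to within a logarithm of $n$. We have not determined whether this logarithm is necessary, and we make no claim of efficiency.

Theorem 8 removes the dependence on a starting point by changing the algorithm. It says nothing about the pseudo-linear iteration used by Clairon (2018), and its initialization has a constant that is exponential in $d+p$.

## Supplementary materials

The lemmas of Section F are proved independently of Sections B to E.

### A. Notation

For $q=(q_0,\dots,q_{n-1})$, set $q_{-1}=q_n=0$ and $D^*q_i=(q_{i-1}-q_i)/\Delta$ for $0\le i\le n$. Then $\langle q,De\rangle=\langle D^*q,e\rangle$. Let $G=BU^{-1}B^\top$. The critical points of
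$$\mathcal L=\tfrac12\langle Cx-Y,w(Cx-Y)\rangle+\big\langle q,\,Dx-(f_i(x_i,\theta))_i\big\rangle-\tfrac12\langle q,Gq\rangle$$
are the solutions of
$$\sum_i\partial_\theta f_i^\top q_i=0,\qquad w_iC^\top(Cx_i-Y_i)+D^*q_i-\partial_xf_i^\top q_i=0,\qquad Dx_i=f_i+Gq_i, \tag{7}$$
where $f_i$ and its derivatives are evaluated at $(x_i,\theta)$.

Put $h=\theta-\theta^*$, $e=x-X^*$, $\zeta=(h,e,q)$, $m=w-1$ and $\xi=w\epsilon$. The equation $\nabla\mathcal L=0$ reads
$$M\zeta+N_m(\zeta)=(0,C^\top\xi,-r), \tag{8}$$
with
$$M\zeta=\begin{pmatrix}-n^{-1}\sum_iF_i^\top q_i\\ C^\top Ce+D^*q-A^\top q\\ De-Ae-Fh-Gq\end{pmatrix},\qquad
N_m(\zeta)=\begin{pmatrix}-n^{-1}\sum_i(\partial_\theta f_i-F_i)^\top q_i\\ \big(m_iC^\top Ce_i-(\partial_xf_i-A_i)^\top q_i\big)_i\\ \big(f_i(X_i^*,\theta^*)+A_ie_i+F_ih-f_i\big)_i\end{pmatrix}.$$
We give triples the inner product $h^\top h'+\langle e,e'\rangle+\langle q,q'\rangle$, with norm $\|\cdot\|$. The operator $M$ is symmetric. So is $M+N_m'(\zeta)$ when the $f_i$ are $C^2$, since it is the Hessian of $\mathcal L$.

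The data are measured in the norm
$$[\alpha]=\max\Big\{\Big|\Delta\sum_{i\in I}\alpha_i\Big| : I\text{ a set of consecutive indices},\ \Delta|I|\le1\Big\}\le\|\alpha\|_\infty .$$
For unknowns and right-hand sides we use
$$\|(h,e,q)\|_+=|h|+\|e\|_\infty+\|De\|_\infty+\|q\|_\infty,\qquad \|(c,\alpha,\beta)\|_-=|c|+[\alpha]+\|\beta\|_\infty .$$
We always take $\Delta$ small, and fix a partition of $\{0,\dots,n\}$ into *blocks* $I$ of consecutive indices with $1/3\le\Delta|I|\le1$. There are between $T$ and $4T$ blocks.

### B. Well-posedness of the control problem

**Proposition 9.** *Assume Conditions 1 to 4. For every small enough constant $\delta>0$ there is $\delta'>0$ such that, if $\Delta,[m],[\xi]\le\delta'$, the following hold.*

*(i) Equation (8) has a unique solution with $\|\zeta\|_+\le\delta$. It satisfies $\|\zeta\|_+\le K([\xi]+\rho)$. The same is true with $r$ replaced by $0$, and the two solutions differ by at most $K\rho$ in $\|\cdot\|_+$.*

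*(ii) If $m=w-1$ and $\xi=w\epsilon$, the triple $(\bar\theta,\bar x,\bar u)=(\theta^*+h,X^*+e,U^{-1}B^\top q)$ is admissible. For every admissible $(\theta,x,u)=(\bar\theta+h',\bar x+e',\bar u+u')$,*
$$\mathcal C_w(\theta,x,u)-\mathcal C_w(\bar\theta,\bar x,\bar u)\ge Q/K,\qquad Q=|h'|^2+\|e'\|^2+\|De'\|^2+\|u'\|^2. \tag{9}$$
*In particular, it is the unique global minimizer.*

*Proof.* We have $N_m(0)=0$. If $\|\zeta\|_+,\|\zeta'\|_+,[m]\le\delta$, Condition 2 and Lemma 10(ii) give
$$\|N_m(\zeta)-N_m(\zeta')\|_-\le K\delta\|\zeta-\zeta'\|_+ . \tag{10}$$
By Lemma 12, the map $\zeta\mapsto M^{-1}\{(0,C^\top\xi,-r)-N_m(\zeta)\}$ is a $\frac12$-contraction on the ball of radius $\delta$, for small $\delta$. It maps this ball into itself for small $\delta'$. This proves (i).

Admissibility follows from (7) and Condition 1. Let
$$R_i=f_i(x_i,\theta)-f_i(\bar x_i,\bar\theta)-\partial f_i(\bar x_i,\bar\theta)(e_i',h'),$$
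so that $|R_i|\le K(|e_i'|^2+|h'|^2)$. The first two equations of (7), together with (3), give
$$\langle w(C\bar x-Y),Ce'\rangle=-\langle q,Bu'+R\rangle=-\langle U\bar u,u'\rangle-\langle q,R\rangle .$$
The left side of (9) is therefore exactly
$$\|Ce'\|^2+\langle u',Uu'\rangle+\langle m,|Ce'|^2\rangle-2\langle q,R\rangle .$$
By Lemma 11(i) with $v=Bu'$, the first two terms add up to at least $Q/K$. By Lemma 10(i), the third is $\langle m^\flat,|Ce'|^2\rangle+\langle m^\sharp,D|Ce'|^2\rangle$, so its absolute value is at most $K[m]Q$. That of the fourth is at most $K\|q\|_\infty Q$. Both are absorbed for small $\delta$ and $\delta'$. ∎

### C. Consistency

*Proof of Theorem 3.* Apply Proposition 9 to the noiseless data, with $m=\xi=0$. The resulting triple is within $K\rho$ of the truth. Restoring the noise adds $-2\langle\epsilon,Ce'\rangle$ to the left side of (9), and by Lemma 10(i),
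$$|\langle\epsilon,Ce'\rangle|\le K(\|\epsilon^\flat\|+\|\epsilon^\sharp\|)\,Q^{1/2}.$$
The cost is thus coercive on the closed, nonempty admissible set, so a minimizer exists. Every minimizer has $Q\le K(\|\epsilon^\flat\|^2+\|\epsilon^\sharp\|^2)$. Lemma 10(iii) and $\rho\le\kappa\Delta$ finish the proof. ∎

*Proof of Proposition 1.* For (a), set $T_0=T$. For (b), cover $[0,T]$ by intervals of length $T_0$, with multiplicity at most two almost everywhere. In both cases it suffices to prove the inequality on $[0,T_0]$, uniformly over a compact family of regular solutions.

Suppose it fails. There are then regular solutions $X_j\to X$ and pairs $(\theta^*+h_j,X_j+e_j)$ such that
$$d_j^2:=|h_j|^2+\|e_j\|_{L^2}^2>jJ_j,$$
where $J_j$ is the integral on the right of Condition 3. Gronwall's lemma and the compactness of $\Theta\times\chi$ give $d_j^2\le K(1+J_j)$, so $J_j\to0$. Also $\|\dot e_j\|_{L^2}\le Kd_j$.

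Along a subsequence, the pairs converge uniformly to a solution of (1) with output $CX$. The first property of regularity gives $|h_j|+\|e_j\|_\infty\to0$. Next, $(h_j,e_j)/d_j$ is bounded in $\mathbb R^p\times H^1$. A further subsequence converges, uniformly and weakly in $H^1$, to a nonzero limit $(h,e)$. The Taylor remainder of $f$ is $o(d_j)$ in $L^2$, and $J_j=o(d_j^2)$. Hence $(h,e)$ solves the linearized equation with $Ce=0$, which contradicts the second property.

For (c), put $h=\theta-\theta^*$, $e=x-X^*$, $v=\dot x-f(t,x,\theta)$ and $g=f(t,X^*,\theta)-f(t,X^*,\theta^*)$. Then $|g|+|\dot g|\le K|h|$ and $|g-\dot e|\le|v|+K|e|$. Let $\omega$ vanish at $0$ and $T$, be linear on two end intervals of small fixed length, and equal $1$ between them. Integration by parts yields
$$\tfrac12cT|h|^2\le\int_0^T\omega|g|^2\le K|h|\sqrt T\,(\|e\|_{L^2}+\|v\|_{L^2}).$$
Since $|e|\le K|Ce|$, Condition 3 follows. ∎

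### D. Asymptotic normality

#### D.1. The tracking estimator

*Proof of Theorem 4.* The optimality system of the problem defining $\psi$ is $M\zeta=(0,C^\top y,0)$. For $c\in\mathbb R^p$, let $g=(g^h,g^e,g^q)=M^{-1}(c,0,0)$. By symmetry, every $\zeta$ satisfies
$$c^\top h=\langle g,M\zeta\rangle. \tag{11}$$
Thus $\psi_i^\top c=Cg_i^e$. Lemma 12 gives $\|g\|_+\le K|c|$, so $|\psi_i|\le K$.

By Lemma 10, $[\epsilon]\to0$ in probability in both regimes. With probability tending to one, the estimator is then given by the solution of (8) for $m=0$ and $\xi=\epsilon$, and $\|\zeta\|_+=o_p(1)$.

The $i$th term of each component of $N_0(\zeta)$ is bounded by $K(|h|^2+|e_i|^2+|q_i|^2)$. By Lemma 12,
$$\|\zeta\|\le K\big(\|\epsilon^\flat\|+\|\epsilon^\sharp\|+\rho+\|\zeta\|_+\|\zeta\|\big),$$
so $\|\zeta\|^2=O_p(\Delta)$. Substituting (8) in (11) and using the uniform bound on $g$, we obtain
$$\Big|h-\frac1n\sum_i\psi_i\epsilon_i\Big|\le K(\rho+\|\zeta\|^2)=O_p(\Delta).$$
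This is (6). As the $\psi_i$ are bounded, Lindeberg's theorem applies along every subsequence on which $V_n$ converges. This gives the Gaussian approximation.

If $T$ is bounded, then $[\epsilon]=O_p(n^{-1/2})$ and
$$\|\zeta-M^{-1}(0,C^\top\epsilon,0)\|_+\le K(\|\zeta\|_+^2+\rho)=O_p(1/n).$$
A unit vector placed at a single index has norm $[\cdot]=\Delta$. Each $\epsilon_i$ therefore enters the linear term with a coefficient $O(1/n)$, and Lindeberg's theorem applies to $(h,e_0)$. ∎

We also justify the lower bound on $V_n$. If Condition 4 holds with $u=0$, Lemma 11(ii) holds without its $B^\top q$ term. The first two rows of $Mg=(c,0,0)$ then give $|c|\le K\|g^q\|\le K\|Cg^e\|$.

#### D.2. Sharpness

*Proof of Proposition 5.* Condition 3 follows from Proposition 1(c), and the other conditions are immediate. Write $\theta=\hat\theta=1+h$ and $\bar v=n^{-1}\sum_iv_i$. System (7) becomes
$$\bar q=-\langle e,q\rangle,\qquad e+D^*q+\theta q=\epsilon,\qquad q=De+\theta e+h. \tag{12}$$
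Both $n^{-1/2}$ and $1/T$ are $O(\Delta)$. By Section D.1, $h=O_p(\Delta)$, $\|e\|^2=O_p(\Delta)$ and $\|\zeta\|_+=o_p(1)$.

Average the last two equations of (12), and note that $(e_n-e_0)/T=o_p(\Delta)$. This gives
$$h=-\theta\bar\epsilon+(1+\theta^2)\bar q+o_p(\Delta).$$
Since $2e_iDe_i=D(e^2)_i-\Delta(De_i)^2$, the first and third equations give $\bar q=-\theta\|e\|^2+o_p(\Delta)$. Hence
$$h=-\bar\epsilon-2\|e\|^2+o_p(\Delta).$$

It remains to bound $\|e\|$ from below. Take a smooth $\phi\ne0$ supported in $[0.1,0.2]$. For each block $I$, set $\Gamma_I=\Delta\sum_{i\in I}\phi(t_i-t_{\min I})\epsilon_i$. These variables are i.i.d. Gaussian, with variance $\Delta(\int\phi^2+o(1))$. Insert (12) and sum by parts twice to get
$$\Gamma_I^2\le K\Big(h^2+\Delta\sum_{i\in I}e_i^2\Big).$$
Summing over blocks, $T^{-1}\sum_I\Gamma_I^2\le K(h^2+\|e\|^2)$. By the law of large numbers and $h^2=o_p(\Delta)$, there is $c'>0$ with $\mathbb P(\|e\|^2\ge c'\Delta)\to1$. ∎

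#### D.3. The jackknife estimator

*Proof of Theorem 6.* In both cases $\eta\to0$ and $k=o(\log n)$. In case (b) the constants below do not depend on $k$.

*Step 1: dependence on the data.* Let $Z=(m,\xi)$ and $[Z]=[m]+[\xi]$. Let $\zeta(Z)$ solve (8) with $r=0$, and let $H(Z)$ be its first component. By uniqueness, $H(m,0)=0$.

By (10) and Lemma 12, the symmetric operator $M_Z=M+N_m'(\zeta(Z))$ has an inverse bounded by $K$ from $\|\cdot\|_-$ to $\|\cdot\|_+$. Differentiating (8) and arguing as in (11),
$$\frac{\partial H}{\partial\xi_i}(Z)=\frac1n\psi_i(Z),\qquad \psi_i(Z)^\top c=C\big(M_Z^{-1}(c,0,0)\big)^e_i,\qquad \psi_i(0)=\psi_i .$$

In case (a), the derivatives of $(m,\zeta)\mapsto N_m(\zeta)$ up to order $k+1$ are uniformly bounded in our norms. Indeed, this map consists of pointwise nonlinearities, an average of such terms, and a bilinear term controlled by Lemma 10(ii). Implicit differentiation then bounds the derivatives of $H$ up to order $k+1$, and those of $\psi_i$ up to order $k$, on a ball of fixed radius.

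In case (b), Cauchy's inequalities give (10) for complex arguments. The contraction argument makes $H$ and the $\psi_i$ holomorphic and uniformly bounded on a complex ball of fixed radius. We apply Cauchy's inequalities along complex lines through $0$.

In either case, let $P_j$ be the homogeneous Taylor term of degree $j$ of $H$ at $0$. For $1\le j\le k$ we obtain
$$\Big|H(Z)-\sum_{j=1}^kP_j(Z)\Big|\le(K[Z])^{k+1},\qquad \Big|\frac{\partial P_j}{\partial\xi_i}(Z)\Big|\le\frac{K^j}{n}[Z]^{j-1}. \tag{13}$$
The first bound holds on a fixed ball, and the second holds everywhere by homogeneity. Also $P_j(m,0)=0$ and $P_1(Z)=n^{-1}\sum_i\psi_i\xi_i$.

*Step 2: a single fit.* Let $Z^S=(w^S-1,w^S\epsilon)$ and $|S|\ge k$. The sequence $w^S-1$ is bounded by $1$ and sums to zero over each period. Hence $[w^S-1]\le2k\Delta\le2\eta^2$ for large $n$. Lemma 10(iv) gives
$$\big\|[Z^S]\big\|_{L^{4\log n}(\mathbb P)}\le K\eta. \tag{14}$$
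By Markov's inequality, with a larger $K$, all these $[Z^S]$ are at most $K\eta$ outside an event of probability at most $4^kn^{-4}\to0$. Off this event, Proposition 9 and (13) give
$$\Big|\hat\theta_S-\theta^*-\sum_{j=1}^kP_j(Z^S)\Big|\le(K\eta)^{k+1}+K\rho. \tag{15}$$

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that a square-integrable function $\Phi$ of independent variables has $\operatorname{Var}\Phi\le\frac12\sum_i\mathbb E|\Phi-\Phi^{(i)}|^2$, where $\Phi^{(i)}$ uses an independent copy of the $i$th variable. By (13), replacing $\epsilon_i$ by a copy $\epsilon_i'$ changes $P_j(Z^S)$ by at most
$$2K^jn^{-1}|\epsilon_i-\epsilon_i'|\max\big([Z^S],[Z^{S,(i)}]\big)^{j-1}.$$
The Cauchy–Schwarz inequality and (14) yield
$$\|P_j(Z^S)-\mathbb EP_j(Z^S)\|_{L^2(\mathbb P)}\le K^j\eta^{j-1}n^{-1/2},\qquad j\le k. \tag{16}$$

*Step 3: extrapolation.* Write $Z^a$ for $Z^{\{a\}}$. The $Z^a$ are independent, and $Z^S=|S|^{-1}\sum_{a\in S}Z^a$. Let $\check P_j$ be the symmetric multilinear form of $P_j$, and let $\bar P_j(s)$ be the average of $P_j(Z^S)$ over $|S|=s$. Then
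$$s^j\bar P_j(s)=\sum_{a_1,\dots,a_j}\frac{(s)_\mu}{(2k)_\mu}\,\check P_j(Z^{a_1},\dots,Z^{a_j}),$$
where $\mu$ is the number of distinct indices among $a_1,\dots,a_j$, and $(s)_\mu$ is the falling factorial.

This is a polynomial in $s$ of degree at most $j$. Its coefficient $W_j$ of $s^j$ is the average of $\check P_j(Z^{a_1},\dots,Z^{a_j})$ over tuples of distinct indices. In particular $W_1=n^{-1}\sum_i\psi_i\epsilon_i$. Each $\mathbb EZ^a$ has the form $(m,0)$, and $P_j$ vanishes on that subspace. Independence thus gives $\mathbb EW_j=0$.

Let $J\ge j$ and $\ell\ge1$ be integers with $J\ell\le k$. The $J$th finite difference of $s^J\bar P_j(s)$, with step $\ell$, extracts the coefficient of $s^J$:
$$W_j=\frac1{J!\,\ell^J}\sum_{\nu=0}^J(-1)^{J-\nu}\binom J\nu(k+\nu\ell)^J\,\bar P_j(k+\nu\ell). \tag{17}$$

First take $(J,\ell)=(k,1)$. The coefficients are those of (4). They sum to $1$, and their absolute values sum to at most $(4k)^k/k!\le11^k$. By (15), with probability tending to one,
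$$\Big|\tilde\theta-\theta^*-\sum_{j=1}^kW_j\Big|\le K^k(\eta^{k+1}+\rho)=o(n^{-1/2}).$$
In case (a) the last equality follows from the assumptions on $T$ and $\rho$. In case (b) it follows from $K^k=n^{o(1)}$, $\eta^k\le1/n$ and $\gamma>1/2$.

Next take $(J,\ell)=(j,\lfloor k/j\rfloor)$. Since $\ell\ge k/(2j)$, the absolute coefficients in (17) sum to at most $(8j)^j/j!\le22^j$. As $W_j$ is centered, (16) gives
$$\sum_{j=2}^k\|W_j\|_{L^2(\mathbb P)}\le n^{-1/2}\sum_{j\ge2}K^j\eta^{j-1}=O(\eta n^{-1/2}).$$
This proves the expansion. The Gaussian approximation follows as in Section D.1. ∎

### E. Convergence of the numerical procedure

*Proof of Theorem 8.* With probability tending to one, $[\epsilon]\le\tau^2$. We may assume $\Delta\le\tau^2$. The constants below do not depend on $\tau$.

*Initialization.* The net points nearest to the truth give (5) a value at most $K\tau$, so the minimizer does too. Put $h=\theta^0-\theta^*$ and $e=x^0-X^*$. By compactness, $\|De\|_\infty\le K$. The mean of $Ce$ on each interval is $O(\tau)$, and hence $\|Ce\|_\infty\le K\tau$.

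Lemma 11(i) gives $|h|\le K\tau$. It follows that
$$|De_i-f_i(x_i^0,\theta^*)+f_i(X_i^*,\theta^*)|\le K\tau,\qquad |De_i|\le K(|e_i|+\tau).$$
By Gronwall's lemma in both time directions,
$$|e_i|\le K(|e_j|+\tau)\qquad\text{when }|t_i-t_j|\le2. \tag{18}$$

For $a\le b$, let $\omega_i=(1-\operatorname{dist}(t_i,[t_a,t_b]))_+$. The path $X^*+\omega e$ stays in $\Lambda$ by convexity. Apply Lemma 11(i) to $(\theta^*,X^*+\omega e)$, and use (18) outside $[t_a,t_b]$. This gives
$$\Delta\sum_i\omega_i^2|e_i|^2\le K\big\{(1+t_b-t_a)\tau^2+|e_a|^2\mathbf 1_{a>0}+|e_b|^2\mathbf 1_{b<n}\big\}. \tag{19}$$

Let $E=\|e\|_\infty=|e_j|$ and $L\ge2$. First use (19) with the extreme indices within time $L$ of $t_j$. Its right side is at most $K(L\tau^2+E^2)$. In that range we can therefore find $a\le j$ such that $a=0$ or $|e_a|^2\le K(\tau^2+E^2/L)$. We find $b\ge j$ in the same way.

Use (19) again with these indices. Since $\omega_i\ge\frac12$ when $|t_i-t_j|\le\frac12$, (18) yields
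$$E^2\le K(L\tau^2+E^2/L).$$
Taking $L$ to be a large constant gives $E\le K\tau$. So $\zeta^0=(h,e,0)$ has $\|\zeta^0\|_+\le K\tau$.

*Iteration.* Let $\hat\zeta$ solve (8). Let $M_l$ be the operator $M$ with $C^\top C$ replaced by $w_iC^\top C$, and with $A_i,F_i$ evaluated at $(x_i^l,\theta^l)$. The optimality system of the convex linear-quadratic problem is
$$M_l(\zeta^{l+1}-\zeta^l)+M\zeta^l+N_m(\zeta^l)=(0,C^\top\xi,-r).$$
Subtracting (8), we get
$$M_l(\zeta^{l+1}-\hat\zeta)=(M_l-M)(\zeta^l-\hat\zeta)-N_m(\zeta^l)+N_m(\hat\zeta).$$
If $\|\zeta^l\|_+,[m]\le\delta$, then $M_l-M$ has norm at most $K\delta$ from $\|\cdot\|_+$ to $\|\cdot\|_-$. For small $\delta$, Lemma 12 and (10) show that $M_l$ is invertible and that
$$\|\zeta^{l+1}-\hat\zeta\|_+\le\tfrac12\|\zeta^l-\hat\zeta\|_+ .$$
For small $\tau$, with probability tending to one, $\|\zeta^0\|_+$, $\|\hat\zeta\|_+$ and $[m]$ are at most $\delta/3$ for all the fits considered. The iterates then stay in the ball of radius $\delta$, and the result follows by induction. ∎

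### F. Useful lemmas

Conditions 1 to 4 are assumed throughout.

**Lemma 10.**

*(i) There is a linear decomposition $\alpha=\alpha^\flat+D^*\alpha^\sharp$ with $\|\alpha^\flat\|_\infty+\|\alpha^\sharp\|_\infty\le5[\alpha]$.*

*(ii) $[me]\le[m](\|e\|_\infty+\|De\|_\infty)$ for scalar sequences $m$.*

*(iii) $\mathbb E\|\epsilon^\flat\|^2+\mathbb E\|\epsilon^\sharp\|^2\le K\Delta$ and $\mathbb E\,[\epsilon]^2\le KT\Delta$.*

*(iv) Under Condition 5, if $\eta\le1$ and $w$ is deterministic with $|w_i|\le2$, then $\big\|[w\epsilon]\big\|_{L^{4\log n}(\mathbb P)}\le K\eta$.*

*Proof.* Let $\alpha^\flat$ be the blockwise mean of $\alpha$, and let $\alpha_i^\sharp=-\Delta\sum_{j\le i}(\alpha_j-\alpha_j^\flat)$. The latter vanishes at the end of each block. Thus $|\alpha_i^\flat|\le3[\alpha]$ and $|\alpha_i^\sharp|\le2[\alpha]$, which proves (i). Part (ii) is Abel summation.

Each $\epsilon_i^\flat$ or $\epsilon_i^\sharp$ is a sum of at most $1/\Delta$ errors with coefficients $O(\Delta)$. This gives the first bound in (iii). By Doob's inequality, the largest partial sum of $\Delta\epsilon$ within a block has second moment at most $K\Delta$. An interval in the definition of $[\cdot]$ meets at most five blocks, so summing over blocks gives the second bound.

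For independent centered variables with a common exponential moment bound, Bernstein's inequality bounds the $L^s$ norm of a sum of $N$ terms by $K(\sqrt{sN}+s)$ (Boucheron et al., 2013, Chapter 2). There are at most $(n+1)^2$ intervals, so
$$\big\|[w\epsilon]\big\|_{L^s(\mathbb P)}\le K(n+1)^{2/s}(\sqrt{s\Delta}+s\Delta).$$
Take $s=4\log n$. ∎

**Lemma 11.** *There is $\delta_0>0$ such that the following hold for $\Delta\le\delta_0$.*

*(i) Let $|\bar\theta-\theta^*|+\|\bar x-X^*\|_\infty\le\delta_0$ and $(\theta,x)=(\bar\theta+h,\bar x+e)\in\Theta\times\chi\times\Lambda^n$. Put $v_i=De_i-f_i(x_i,\theta)+f_i(\bar x_i,\bar\theta)$. Then*
$$|h|+\|e\|+\|De\|\le K(\|Ce\|+\|v\|).$$

*(ii) For all $(h,e,q)$,*
$$|h|+\|e\|\le K(\|Ce\|+\|De-Ae-Fh\|),\qquad \|q\|\le K(\|B^\top q\|+\|D^*q-A^\top q\|).$$

*Proof.* (i) Interpolate $x,\bar x,e$ linearly. Then $|\bar x(t)-X^*(t)|\le(1+\kappa)\delta_0$. Put $a=\kappa(1+\kappa)\delta_0$, which we may assume is at most $\frac12$, and
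$$x'=X^*+(1-a)e=(1-a)x+a\Big\{X^*+\frac{1-a}a(X^*-\bar x)\Big\}.$$
The point in braces is within $1/\kappa$ of $X^*(t)$. By convexity, $x'$ takes values in $\Lambda$ and $x'(0)\in\chi$. Likewise $\theta'=\theta^*+(1-a)h\in\Theta$.

On $(t_i,t_{i+1})$ we have
$$\dot x'-f(t,x',\theta')=(1-a)De_i-\{f(t,x',\theta')-f(t,X^*,\theta^*)\}.$$
Replacing $(x',\theta')$ in the braces by $(X^*(t)+e_i,\theta^*+h)$ costs at most $K\delta_0(|h|+|e_i|+|De_i|)$. The resulting increment differs from $f_i(x_i,\theta)-f_i(\bar x_i,\bar\theta)$ by at most $K\delta_0(|h|+|e_i|)$, because the Jacobians along the two parallel segments differ by at most $K\delta_0$. Since $|De_i|\le|v_i|+K(|h|+|e_i|)$, we obtain
$$|\dot x'-f(t,x',\theta')|\le K|v_i|+K\delta_0(|h|+|e_i|).$$
Linear interpolants satisfy $\frac16\|e\|^2\le T^{-1}\int_0^T|e|^2\le\|e\|^2$. Condition 3, applied to $(\theta',x')$, thus gives
$$|h|+\|e\|\le K(\|Ce\|+\|v\|)+K\delta_0(|h|+\|e\|).$$
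The last term is absorbed for small $\delta_0$, and the bound on $De$ follows.

(ii) For the first inequality, apply (i) at the truth to $(sh,se)$, divide by $s$ and let $s\to0$.

For the second, apply Condition 4 to the step function equal to $q_i$ on $[t_i,t_{i+1})$. The root mean squares of $e$, $\dot e$ and $u$ on $[0,T]$ are at most $K\|q\|$, and so is the norm of the sampled sequence $e_i=e(t_i)$. Multiply the differential equation by the step function and average over $[0,T]$. Since $|\partial_xf(t,X^*,\theta^*)-A_i|\le K\Delta$ on the $i$th interval,
$$\|q\|^2\le\langle D^*q-A^\top q,e\rangle+K\|B^\top q\|\|q\|+K\Delta\|q\|^2 .$$
The claim follows for small $\Delta$. ∎

**Lemma 12.** *For small $\Delta$, $M$ is invertible and*
$$\|M^{-1}b\|\le K\|b\|,\qquad \|M^{-1}(0,\alpha,0)\|\le K(\|\alpha^\flat\|+\|\alpha^\sharp\|),\qquad \|M^{-1}b\|_+\le K\|b\|_- .$$

*Proof.* Let $M\zeta=b=(c,\alpha,\beta)$. Pairing with $(h,e,-q)$ gives
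$$\|Ce\|^2+\langle q,Gq\rangle\le\|b\|\|\zeta\|.$$
Lemma 11(ii) gives $\|\zeta\|\le K(\|Ce\|+\|B^\top q\|+\|b\|)$. Hence $\|\zeta\|^2\le K(\|b\|\|\zeta\|+\|b\|^2)$, which proves invertibility and the first bound. Let $M_0$ be obtained from $M$ by setting $h=0$ and deleting the first row. The same argument gives
$$\|(e,q)\|\le K\|M_0(e,q)\|. \tag{20}$$

Suppose now that $|c|+\|\alpha\|_\infty+\|\beta\|_\infty\le1$. The first bound gives $|h|\le K$. So all entries of $M_0(e,q)=(\alpha,\beta+Fh)$ are bounded by $K$.

Fix $j$ and let $\omega_i=\exp(-a|t_i-t_j|)$, with $0<a\le1$. Commuting this weight with $D$ and $D^*$ gives
$$\|M_0(\omega e,\omega q)\|\le K\|\omega\|+2a\|(\omega e,\omega q)\|.$$
For a small constant $a$, (20) absorbs the last term. Squaring and multiplying by $T$,
$$\Delta\sum_i\omega_i^2(|e_i|^2+|q_i|^2)\le K\Delta\sum_i\omega_i^2\le K .$$
On the block containing $j$, the mean of $|e_i|+|q_i|$ is therefore at most $K$. The equations give $|De_i|+|D^*q_i|\le K(1+|e_i|+|q_i|)$, so the total variation of $(e,q)$ on this block is also at most $K$. As $j$ is arbitrary, we conclude that
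$$\|\zeta\|_+\le K(|c|+\|\alpha\|_\infty+\|\beta\|_\infty). \tag{21}$$

Finally, for a general right-hand side, Lemma 10(i) gives
$$M(h,e,q-\alpha^\sharp)=\Big(c+\frac1n\sum_iF_i^\top\alpha_i^\sharp,\ \ \alpha^\flat+A^\top\alpha^\sharp,\ \ \beta+G\alpha^\sharp\Big).$$
Applying the first bound to this identity proves the second. Applying (21) proves the third. ∎

## References

Ahmad, M. J., Biswas, A. and Hoffman, K. (2026) A data-assimilation-augmented optimization framework for parameter estimation in dynamical systems. arXiv:2606.29291.

Bell, B. M. (1994) The iterated Kalman smoother as a Gauss–Newton method. *SIAM J. Optim.*, **4**.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford University Press.

Brunel, N. J.-B. and Clairon, Q. (2015) A tracking approach to parameter estimation in linear ordinary differential equations. *Electron. J. Statist.*, **9**.

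Clairon, Q. (2018) A regularization method for the parameter estimation problem in ordinary differential equations via discrete optimal control theory. arXiv:1810.03866.

Clairon, Q. and Brunel, N. J.-B. (2018) Optimal control and additive perturbations help in estimating ill-posed and uncertain dynamical systems. *J. Am. Statist. Ass.*, **113**.

Clairon, Q., Pasin, C., Balelli, I., Thiébaut, R. and Prague, M. (2021) Parameter estimation in nonlinear mixed effect models based on ordinary differential equations: an optimal control approach. arXiv:2102.11543.

Dhaene, G. and Jochmans, K. (2015) Split-panel jackknife estimation of fixed-effect models. *Rev. Econ. Stud.*, **82**.

Grüne, L., Schaller, M. and Schiela, A. (2020) Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. *J. Differential Equations*, **268**.

Grüne, L., Schaller, M. and Schiela, A. (2021) Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs. *ESAIM: COCV*, **27**, 56.

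Gugushvili, S. and Klaassen, C. A. J. (2012) $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli*, **18**.

Hahn, J. and Newey, W. (2004) Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, **72**.

Koltchinskii, V. (2022) Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv preprint.

Larson, R. E. and Peschon, J. (1966) A dynamic programming approach to trajectory estimation. *IEEE Trans. Automat. Control*, **11**.

McGoff, K., Mukherjee, S., Nobel, A. and Pillai, N. (2015) Consistency of maximum likelihood estimation for some dynamical systems. *Ann. Statist.*, **43**.

Paulin, D., Jasra, A., Crisan, D. and Beskos, A. (2019) Optimization based methods for partially observed chaotic systems. *Found. Comput. Math.*, **19**.

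Qi, X. and Zhao, H. (2010) Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations. *Ann. Statist.*, **38**.

Schiller, J. D., Grüne, L. and Müller, M. A. (2025) Performance guarantees for optimization-based state estimation using turnpike properties. arXiv:2501.18385.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971) On bias reduction in estimation. *J. Am. Statist. Ass.*, **66**.
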